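# Self-Labeled Neural-ESO: Provable Divergence of Exact-Fit Retraining from Every Wrong Initial Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Neural-ESO adapts to a new environment by retraining its network on the network's own prediction plus the correction of an extended state observer (ESO). This letter studies what happens when that step is repeated. A second-order plant with a Lipschitz disturbance repeats a task on $[0,T]$, in continuous time, without noise and from the same initial state. The learner fits its labels exactly, with models that are uniformly Lipschitz in the state and the delayed input and may depend on time. It is otherwise arbitrary. We prove that the state tracking errors are unbounded over the rounds unless the first flight is already perfect, whatever the gains and Lipschitz constants. If the initial model error starts like a power of $t-t_0$, the error after $k$ rounds is $\exp[(\Gamma+o(1))k^{1/4}]$, where $\Gamma=(4\omega_o(T-t_0)/3)^{3/4}$ and $\omega_o$ is the observer bandwidth. An analogous law holds for every scalar rational observer filter of relative degree at least two. Time-independent models cannot sustain exact fits. For them, we show that constrained least squares amplifies a bias $\varepsilon$ to a tracking error of order at least $1/\log^4(1/\varepsilon)$, given slack in the Lipschitz budget, least-Lipschitz tie-breaking and a non-returning reference. Labels from an ESO that is run without the network do not have this instability.

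**Index Terms**—Machine Learning for Robot Control, Robust/Adaptive Control, Extended State Observer, Iterative Learning Control

## I. INTRODUCTION

A robot that meets an unfamiliar disturbance has no ground truth from which to learn it. A quadrotor near the ground, for example, can cancel aerodynamic forces with a learned model [1], but it must infer the training labels from its own motion. Neural-ESO [2] offers a convenient source of labels. A Lipschitz-bounded network predicts the disturbance, and an ESO [3], [4] estimates what the network missed. In Total Disturbance Retraining (TDR), the sum of the two becomes the next label. One such retraining reduced the altitude error in [2] from 4.09 cm to 0.89 cm. The stability analysis there concerns a fixed network, so it leaves open whether a robot can keep improving in this way.

Training a feedforward term on a feedback signal goes back to feedback-error learning [5] and iterative learning control (ILC) [6]. For nonlinear plants, that literature mainly gives sufficient conditions for convergence [6], [7]. For linear models, it is well known that phase lag makes some frequencies grow from trial to trial [8]–[10].

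The closest precise result comes from operator theory. Bermudo, Montes-Rodríguez and Shkarin [11] found the stretched-exponential growth rate of every nonzero orbit for a class of Volterra convolution perturbations of the identity (see [12, Theorem A]). Their theorem covers undamped TDR when the disturbance and all models depend on time alone, and the constant in our Theorem 2 is theirs.

A neural model, however, depends on the state. Retraining moves the trajectory, so the next flight evaluates the network away from its training data, as in performative prediction [13]. The resulting perturbation is nonlinear, mixes frequencies, and is chosen anew by the learner in each round. There is no fixed operator to iterate, and one might hope that good generalization cancels the growing modes.

We therefore ask three research questions (RQs). *RQ1:* Can some learner that fits its labels make repeated TDR converge? *RQ2:* If not, what determines the rate of divergence? *RQ3:* Does the Lipschitz constraint protect the loop, and what else would? We answer them for a repeated, noise-free, finite-horizon task:

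1. With exact, uniformly Lipschitz fits, TDR diverges from **every** wrong initial model, for every Lipschitz disturbance and every way of generalizing (Theorem 1). No small-gain condition is assumed.
2. When the initial error has a power-law onset, we find the exact growth exponent for every scalar rational observer filter of relative degree at least two. It does not depend on the nonlinearity, the learner or the controller gains (Theorem 2).
3. For time-independent models, the training loss is positive infinitely often unless some flight is perfect (Corollary 1). Under the conditions of Theorem 3, an arbitrarily small bias is greatly amplified before the constraint acts. Removing the network from its labels gives a stable iteration (Proposition 1).

The proofs borrow logarithmic convexity from Agmon and Nirenberg [14], the choice of a concentrating exponential weight from Wolff [15], and the tilting argument of the Gärtner–Ellis theorem [16]. Sections II and III define the system and the retraining loop. Section IV proves divergence, Section V treats constrained training, and Section VI concludes.

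## II. PRELIMINARIES

### A. System Dynamics and Control Law

After the nominal dynamics are compensated as in [2], the plant is

$$\ddot q=u+f(x,t),\qquad x=(q,\dot q)\in\mathbb R^{2n},\quad 0\le t\le T, \tag{1}$$

where $u$ is the commanded acceleration. The reference $q^\star$ has bounded acceleration. We write $x^\star=(q^\star,\dot q^\star)$, $e=q^\star-q$ and $e_{state}=(e,\dot e)$. A model $h(z,t)$ receives $z(t)=(x(t),u(t-T_s))$, with $T_s>0$. For constant gain matrices $k_p,k_d$, the control law is

$$u=\ddot q^\star+k_pe+k_d\dot e-h(z,t)-\Delta\hat f. \tag{2}$$

### B. Extended State Observer

The correction $\Delta\hat f$ is produced by

$$\begin{aligned}\dot{\hat x}_1&=\hat x_2+\beta_1(q-\hat x_1),\\ \dot{\hat x}_2&=u+h(z,t)+\Delta\hat f+\beta_2(q-\hat x_1),\\ \tfrac{d}{dt}\Delta\hat f&=\beta_3(q-\hat x_1),\end{aligned}\tag{3}$$

with positive scalar gains. Every flight starts from $(\hat x_1,\hat x_2)=x=x^\star(0)$ and $\Delta\hat f=0$, with the same bounded continuous input history on $[-T_s,0)$.

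Let $r(t)=f(x(t),t)-h(z(t),t)$ be the *residual*. Rational functions of $s$ denote causal filters started at rest, so $s^{-1}$ is integration. Equations (1)–(3) give

$$\Delta\hat f=Qr,\qquad e=-Pr,\qquad P=(s^2I+k_ds+k_p)^{-1}(1-Q), \tag{4}$$

$$Q=\frac{\beta_3}{s^3+\beta_1s^2+\beta_2s+\beta_3}. \tag{5}$$

Bandwidth tuning [4] gives $Q=\omega_o^3/(s+\omega_o)^3$. We also allow other observers in (4).

**Assumption 1.** $Q$ is a real scalar rational function with $Q(s)=bs^{-m}+O(s^{-m-1})$ at infinity, where $b\ne0$ and $m\ge2$.

*Remark 1.* Since $r=\ddot q-u-h$, the condition $m\ge2$ says that the observer uses position without differentiating it. The ESO (3) has $m=3$ and $b=\beta_3$. The reduced-order ESO has $m=2$ and $b>0$.

### C. Weighted Norms

We write $\|g\|$ and $\|g\|_\infty$ for the $L^2$ and supremum norms on $[0,T]$. Put $\|g\|_\sigma^2=\int_0^\infty e^{-2\sigma t}|g|^2dt$, and let $\|g\|_{\sigma,T'}$ be the same norm on $[0,T']$.

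A rational filter that is $O(s^{-j})$ at infinity, with $j\ge0$, has gain $O(\sigma^{-j})$ in these weighted norms as $\sigma\to\infty$. The same holds in the weighted supremum norm. Both facts follow from Young's convolution inequality. Note that $s^2P$ and its inverse are proper.

For fixed $\sigma$, set $s=\sigma(1+i\xi)$ and

$$\mathcal Fg(\xi)=\sqrt{\sigma/2\pi}\int_0^\infty g(t)e^{-st}dt,\qquad\text{so that}\quad\int_{\mathbb R}|\mathcal Fg|^2d\xi=\|g\|_\sigma^2. \tag{6}$$

The *spectrum* of $g$ is the probability density $|\mathcal Fg|^2/\|g\|_\sigma^2$. Bounding $\mathcal Fg$ pointwise gives an uncertainty inequality: for a set $B$ of measure $|B|$,

$$\int_B|\mathcal Fg|^2d\xi\le\frac{\sigma|B|}{2\pi}\Big(\int_0^\infty e^{-\sigma t}|g|\,dt\Big)^2. \tag{7}$$

## III. THE RETRAINING LOOP

### A. Labels

Flight $k=0,1,\dots$ uses a model $h_k$ and produces $z_k$, $r_k$, $e_k$ and $\Delta\hat f_k$. Its labels are

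$$y_k(t)=h_k(z_k(t),t)+\gamma_k\Delta\hat f_k(t),\qquad 0<\gamma_k\le1. \tag{8}$$

TDR is the case $\gamma_k=1$, and smaller values describe damped updates. The effective number of rounds is $\Theta_k=\sum_{j<k}\gamma_j$.

### B. Learners

**Assumption 2.** The disturbance $f$ is $L$-Lipschitz in $x$, and every $h_k$ is $L_N$-Lipschitz in $z$. Each of these functions is measurable in $t$, and is bounded in $t$ when its first argument is zero.

Each flight then has a unique bounded solution, obtained on successive intervals of length $T_s$.

**Assumption 3 (exact fit).** In each round $k$,

$$h_{k+1}(z_k(t),t)=y_k(t)\quad\text{for almost every }t\in[0,T]. \tag{9}$$

Away from the flown trajectory, $h_{k+1}$ is restricted only by Assumption 2. It may be chosen using all past data, or even using $f$. Both assumptions can always be met, for example by $h_{k+1}(z,t)=h_k(z,t)+\gamma_k\Delta\hat f_k(t)$. Section V considers models without a time input.

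The initial model is *wrong* if $e_0\not\equiv0$, or equivalently $\|r_0\|>0$. Its *onset* $t_0<T$ is the largest time such that $r_0=0$ almost everywhere on $[0,t_0]$.

Unless stated otherwise, the constants $C$ and $\sigma_0$ depend only on $Q,P,L,L_N,T,T_s$.

## IV. NONLINEAR DIVERGENCE ANALYSIS

We first bound the effect of the moving trajectory on the residual. We then show that the weighted growth rate of the residual is almost nondecreasing over the rounds. Both theorems rest on these two facts.

### A. Coupling Between Learning and the Trajectory

**Lemma 1.** Under Assumptions 1–3,

$$r_{k+1}=r_k-\gamma_kQr_k+\gamma_kp_k, \tag{10}$$

where, for $\sigma\ge\sigma_0$ and $T'\le T$,

$$\|p_k\|_{\sigma,T'}\le C\sigma^{-1}\|Qr_k\|_{\sigma,T'}. \tag{11}$$

The same bound holds in the weighted supremum norm. Every $r_k$ vanishes on $[0,t_0]$. If also $T'\le t_0+T_s$, then

$$\|p_k\|_{\sigma,T'}\le C\|s^{-m-1}r_k\|_{\sigma,T'}. \tag{12}$$

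*Proof.* Let $g=f-h_{k+1}$, viewed as a function of $(z,t)$. Then $g(z_{k+1},t)=r_{k+1}$, while (9) gives $g(z_k,t)=r_k-\gamma_kQr_k$. Hence (10) holds with

$$\gamma_k|p_k|\le(L+L_N)|z_{k+1}-z_k|.$$

Put $\delta=r_{k+1}-r_k$. By (1) and (4),

$$x_{k+1}-x_k=(P\delta,sP\delta),\qquad |u_{k+1}-u_k|\le|s^2P\delta|+L|x_{k+1}-x_k|.$$

The delay has weighted gain at most $e^{-\sigma T_s}\le C/\sigma$. Therefore

$$\|z_{k+1}-z_k\|_{\sigma,T'}\le C\sigma^{-1}\|r_{k+1}-r_k\|_{\sigma,T'}. \tag{13}$$

This inequality does not use Assumption 3. Substituting $\delta=\gamma_k(p_k-Qr_k)$ and absorbing the term in $p_k$ proves (11). The argument is identical in the weighted supremum norm.

Taking $T'=t_0$ shows inductively that $r_k=0$ on $[0,t_0]$. All flights thus have the same input up to $t_0$, and the same delayed input up to $t_0+T_s$. For $T'\le t_0+T_s$, only the state contributes to $z_{k+1}-z_k$, so

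$$\gamma_k\|p_k\|_{\sigma,T'}\le C\|s^{-1}\delta\|_{\sigma,T'}\le C\gamma_k\big(\|s^{-m-1}r_k\|_{\sigma,T'}+\sigma^{-1}\|p_k\|_{\sigma,T'}\big).$$

Absorbing the last term proves (12). ∎

### B. Almost Monotone Growth Rate

Define

$$\zeta(\xi)=-b(1+i\xi)^{-m},\qquad a=\operatorname{Re}\zeta,\qquad \mu=\max_\xi a(\xi). \tag{14}$$

To first order, one round multiplies the amplitude at frequency $\xi$ by $1+\gamma_k\sigma^{-m}a(\xi)$. With $\xi=\tan\theta$ we have $a=-b\cos^m\theta\cos m\theta$, whose critical points satisfy $\sin(m+1)\theta=0$. Hence

$$\mu=b\cos^{m+1}\frac{\pi}{m+1}\quad(b>0),\qquad\qquad \mu=|b|\quad(b<0).$$

In particular $\mu>0$, because $m\ge2$.

**Lemma 2.** Suppose that $0<\|g_0\|_\sigma<\infty$ and

$$\|g_{k+1}-(1-\gamma_kbs^{-m})g_k\|_\sigma\le C_0\gamma_k\sigma^{-m-1}\|g_k\|_\sigma. \tag{15}$$

Let $\lambda_k$ and $D_k$ be the mean and variance of $a$ under the spectrum of $g_k$, and put $\eta_k=\gamma_k\sigma^{-m}$. For large $\sigma$,

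$$\log\|g_{k+1}\|_\sigma=\log\|g_k\|_\sigma+\eta_k\big(\lambda_k+O(\sigma^{-1})\big), \tag{16}$$

$$\lambda_{k+1}\ge\lambda_k+\eta_k\big(D_k-C\sigma^{-2}\big). \tag{17}$$

Here the constants and the threshold for $\sigma$ depend only on $C_0,b,m$.

*Proof.* Norms and inner products without subscripts in this proof are those of $L^2(\mathbb R)$. Let $F=\mathcal Fg_k/\|g_k\|_\sigma$, $A=a-\lambda_k$ and $\eta=\eta_k$. Then $\langle AF,F\rangle=0$ and $\|AF\|^2=D_k$. Uniformly in $\xi$,

$$1+\eta\zeta=e^{\eta(\lambda_k+i\operatorname{Im}\zeta)}\big(1+\eta A+O(\eta^2)\big).$$

Since $\eta\le1/\sigma$, (15) gives

$$\frac{\mathcal Fg_{k+1}}{\|g_k\|_\sigma}=e^{\eta(\lambda_k+i\operatorname{Im}\zeta)}G,\qquad G=F+\eta(AF+E),\qquad\|E\|\le C/\sigma.$$

Thus $\|G\|^2=1+O(\eta/\sigma)$, which proves (16). By Young's inequality,

$$\langle AG,G\rangle=2\eta D_k+2\eta\operatorname{Re}\langle AF,E\rangle+O\big(\eta^2(D_k+\sigma^{-2})\big)\ge\eta\big(\tfrac32D_k-C\sigma^{-2}\big).$$

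Since $\lambda_{k+1}-\lambda_k=\langle AG,G\rangle/\|G\|^2$, (17) follows. ∎

*Remark 2.* The learner perturbs each update by a relative amount $1/\sigma$, but only the square of this amount enters (17). Over $O(\sigma^{m+1})$ effective rounds, it can lower $\lambda_k$ by only $O(1/\sigma)$.

### C. Divergence from Every Wrong Model

If the initial error turns on very smoothly, its growing frequencies can be much smaller than the learner's perturbation. A comparison with the linear iteration then gives no information. Instead, we show that a bounded sequence of flights would violate (7).

**Theorem 1 (Divergence).** Let Assumptions 1–3 hold with $m\in\{2,3\}$ and $b>0$, which includes the ESO (3). Suppose that $\Theta_k\to\infty$ and that the initial model is wrong. Then, for every $t_1\in(t_0,T]$,

$$\sup_k\ \max_{0\le t\le t_1}|e_{state,k}(t)|=\infty.$$

*Proof.* By Lemma 1 we may move the time origin to $t_0$. Suppose that the supremum is finite. Since $s^{-1}r_k=-(s^2P)^{-1}\dot e_k$, there is $M$ such that $|s^{-1}r_k|\le M$ on $[0,t_1]$ for all $k$.

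**1. Localization:** Let $0<\tau\le\min(t_1,T_s,1)$, to be fixed below. The constants $C$ do not depend on $\tau$ or $M$. On $[0,\infty)$, define

$$\bar r_k=r_k\mathbf 1_{[0,\tau]},\qquad w_k=s^{-2}\bar r_k,\qquad v_k=s^{-m-1}\bar r_k.$$

Then $|\dot w_k|\le M$, so $\|w_k\|_\sigma$ and $\|\dot w_k\|_\sigma$ are at most $M$ for $\sigma\ge1$.

Let $d_k=(bs^{-m}-Q)r_k+p_k$ on $[0,\tau]$, and $d_k=bs^{-m}\bar r_k$ afterwards. The second expression is bounded by $|b|Mt^{m-1}$. From (10) and (12),

$$w_{k+1}=(1-\gamma_kbs^{-m})w_k+\gamma_ks^{-2}d_k,\qquad \|d_k\|_\sigma\le C\|v_k\|_\sigma+CMe^{-\sigma\tau}. \tag{18}$$

**2. Boundedness keeps energy in the damped band:** For $m=2,3$,

$$a(\xi)=b\,\frac{\xi^2/\xi_m^2-1}{(1+\xi^2)^m},\qquad \xi_2=1,\quad\xi_3=1/\sqrt3.$$

Let $J_k=\int\operatorname{sign}(a)|\mathcal Fw_k|^2d\xi$. This is the energy outside the band $|\xi|\le\xi_m$ minus the energy inside it.

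Use (18) and $\mathcal Fw_k=s^{m-1}\mathcal Fv_k$ to expand $|\mathcal Fw_{k+1}|^2-|\mathcal Fw_k|^2$. There are three terms:

- The main term is $2\gamma_k\sigma^{m-2}a\,(1+\xi^2)^{m-1}|\mathcal Fv_k|^2$.
- The cross term has modulus at most $2\gamma_k\sigma^{m-3}|\mathcal Fv_k||\mathcal Fd_k|$, since $m\le3$.
- The quadratic term is at most $C\gamma_k\sigma^{-2}(|\mathcal Fv_k|^2+|\mathcal Fd_k|^2)$.

Consequently, for a constant $C_1$ independent of $\tau$ and $M$,

$$\frac{J_{k+1}-J_k}{\gamma_k\sigma^{m-3}}\ge\int W|\mathcal Fv_k|^2d\xi-C_1\|v_k\|_\sigma^2-C_1M^2e^{-2\sigma\tau}, \tag{19}$$

where $W=2b\sigma|\xi^2/\xi_m^2-1|/(1+\xi^2)$.

For large $\sigma$, the set $\{W<2C_1+2\}$ has measure at most $C/\sigma$. On $(\tau,\infty)$, $v_k$ is a polynomial of degree at most three. Cauchy–Schwarz on $[0,\tau]$, together with scaling and equivalence of norms on such polynomials, gives

$$\int_0^\infty e^{-\sigma t}|v_k|\,dt\le\big(\sqrt\tau+C/\sqrt\sigma\big)\|v_k\|_\sigma.$$

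By (7), that set carries at most a fraction $C(\tau+1/\sigma)$ of the energy of $v_k$. Fix $\tau$ so that this fraction is at most $1/2$ for all large $\sigma$. The integral in (19) is then at least $(C_1+1)\|v_k\|_\sigma^2$.

Hölder's inequality in $\xi$ gives

$$\|w_k\|_\sigma^3\le\|\dot w_k\|_\sigma^2\,\|s^{-2}w_k\|_\sigma\le M^2\|v_k\|_\sigma.$$

Since $J_k\le\|w_k\|_\sigma^2$, the right side of (19) is at least $M^{-4}J_k^3-C_1M^2e^{-2\sigma\tau}$. If this were ever positive, every later increment $J_{j+1}-J_j$ would be at least a fixed positive multiple of $\gamma_j$. That is impossible, because $J_j\le M^2$ and $\Theta_j\to\infty$. Hence

$$J_k\le C_1^{1/3}M^2e^{-2\sigma\tau/3}\quad\text{for all }k\text{ and all large }\sigma. \tag{20}$$

**3. The total energy is not exponentially small:** Let $\Sigma\to\infty$, and let $N$ be the first index with $\Theta_N\ge\Sigma^{m+1}$. We claim that

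$$\Phi_k(\sigma):=\log\|w_k\|_\sigma=o(\Sigma)\quad\text{uniformly for }k\le N,\ \Sigma\le\sigma\le4\Sigma. \tag{21}$$

The upper bound follows from $\|w_k\|_\sigma\le M$. For the lower bound, fix $R\ge4$ and put $\sigma'=R\Sigma$. By (18),

$$\|w_{k+1}\|_{\sigma'}\ge(1-C\gamma_k\sigma'^{-m})\|w_k\|_{\sigma'}-CM\gamma_ke^{-\sigma'\tau}.$$

Iterating gives

$$\|w_k\|_\sigma\ge\|w_k\|_{\sigma'}\ge e^{-C\Sigma/R^m}\|w_0\|_{\sigma'}-CM\Sigma^{m+1}e^{-R\Sigma\tau}.$$

By the definition of the onset, $w_0$ is not identically zero on any initial interval. So $\|w_0\|_{\sigma'}=e^{-o(\Sigma)}$. For large $R$ the last term is negligible, and $\Phi_k(\sigma)\ge-(C/R^m+o(1))\Sigma$. Since $R$ can be arbitrarily large, (21) follows.

**4. Choice of a round and a weight:** By (21), the term $e^{-\sigma\tau}$ in (18) is negligible in this range. Also $\|v_k\|_\sigma\le\sigma^{1-m}\|w_k\|_\sigma$. Thus $g_k=w_k$ satisfies (15), and $\sum_{k<N}\eta_k$ is of order $\Sigma$.

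Draw $k<N$ with probability $\gamma_k/\Theta_N$, and independently draw $\sigma$ uniformly from $[2\Sigma,3\Sigma]$. We need three estimates.

First, $a$ is bounded, so summing (17) gives $\sum_{k<N}\eta_kD_k\le C$. Hence $\mathbb E D_k\le C/\Sigma$.

Second, (17) gives $\lambda_j\le\lambda_k+C/\Sigma$ for $j\le k$, while (16) and (21) give $\sum_{j<k}\eta_j\lambda_j=o(\Sigma)$. Hence $\lambda_k\ge-o(1)$ whenever $\Theta_k\ge\Theta_N/2$. This event has probability at least $1/2-o(1)$.

Third, let $\rho_k(\sigma)^2$ be the variance of $t$ under the density proportional to $e^{-2\sigma t}|w_k|^2$. Then $\Phi_k''=2\rho_k^2$. Convexity and (21) give $\Phi_k'=o(1)$ on $[2\Sigma,3\Sigma]$. Integrating $\Phi_k''$ yields $\mathbb E\rho_k^2=o(1/\Sigma)$.

By Markov's inequality, some pair $(k,\sigma)$ satisfies

$$D_k\le C/\Sigma,\qquad\lambda_k\ge-o(1),\qquad\rho_k=o(\Sigma^{-1/2}). \tag{22}$$

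**5. Contradiction:** For this pair, let

$$B=\big\{\xi:\ |\xi|\le\xi_m,\ \ |a(\xi)-\lambda_k|\le2\sqrt{D_k}\big\}.$$

By (20) and (21), the first condition holds on at least $1/2-o(1)$ of the spectrum of $w_k$. By Chebyshev's inequality, the second holds on at least $3/4$. So $B$ carries at least $1/4-o(1)$ of the spectrum.

For large $\Sigma$ we have $a\ge-b/2$ on $B$. Since $a(0)=-b$ and $a'$ has no zero for $0<|\xi|\le\xi_m$, it follows that $|B|\le C\Sigma^{-1/2}$.

Let $\bar t$ be the mean of the time density in Step 4. Cauchy–Schwarz with the weight $1+(t-\bar t)^2/\rho_k^2$ gives

$$\Big(\int_0^\infty e^{-\sigma t}|w_k|\,dt\Big)^2\le2\pi\rho_k\|w_k\|_\sigma^2.$$

By (7) and (22), $B$ carries at most $\sigma|B|\rho_k=o(1)$ of the spectrum. This is a contradiction. ∎

*Remark 3.* Summable steps do not remove the error either. For a fixed large $\sigma$, Lemma 1 gives $\|r_{k+1}-r_k\|_{\sigma,T}\le\frac12\gamma_k\|r_k\|_{\sigma,T}$. If $\sum\gamma_k<\infty$, then $r_k$ and $e_k$ converge to nonzero limits. So no schedule of steps in $(0,1]$ drives the state error uniformly to zero.

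### D. Exact Rate of Divergence

**Theorem 2 (Growth Law).** Let Assumptions 1–3 hold, with any $m\ge2$ and $b\ne0$, and let $\Theta_k\to\infty$. Suppose that

$$r_0(t_0+t)=t^\alpha(c+o(1))\quad\text{as }t\downarrow0,$$

for some $\alpha\ge0$ and some nonzero $c\in\mathbb R^n$. Then

$$\log\frac{\|e_k\|}{\|r_0\|}=(\Gamma+o(1))\,\Theta_k^{\frac1{m+1}},\qquad \Gamma=(m+1)\,\mu^{\frac1{m+1}}\Big(\frac{T-t_0}{m}\Big)^{\frac m{m+1}}. \tag{23}$$

The $o(1)$ is uniform over disturbances, learners and step sizes once $Q,P,L,L_N,T,T_s$ and $r_0/\|r_0\|$ are fixed. The estimate for $e_k$ uses only the first $k$ fits. In particular, TDR with the bandwidth-tuned ESO satisfies

$$\lim_{k\to\infty}\frac{\log\|e_k\|}{k^{1/4}}=\Big(\frac{4\omega_o(T-t_0)}3\Big)^{3/4}.$$

The onset condition holds with $t_0=\alpha=0$ whenever $f$ and $h_0$ are continuous and disagree at the start of the flight.

*Proof.* Move the origin to $t_0$ and write $T_0=T-t_0$. Relations (4), (10) and (11) are homogeneous, so we may take $\|r_0\|=1$.

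Extend $r_0$ and the $p_j$ by zero beyond $T_0$, and define $r_j$ and $e_j$ on the half-line by (10) and (4). By causality, nothing changes on $[0,T_0]$. By (11) and Assumption 1, $g_j=r_j$ satisfies (15).

Put $\nu=\Theta_k^{1/(m+1)}$. Fix $\ell>0$ and take $\sigma=\ell\nu$, so that $\sum_{j<k}\eta_j=\nu\ell^{-m}$.

**1. The fastest frequencies take over:** By dominated convergence, $\sigma^\alpha r_0(t/\sigma)e^{-t}\to ct^\alpha e^{-t}$ in $L^2$. Hence the spectrum of $r_0$ converges in $L^1$ to the density $\pi_\alpha$ proportional to $(1+\xi^2)^{-\alpha-1}$.

Fix $\kappa>0$, and let $k_0$ be the first index with $\sum_{j<k_0}\eta_j\ge\kappa$. For large $\nu$ we have $k_0\le k$. By (15) and the discrete Gronwall inequality, $\mathcal Fr_{k_0}$ differs from $e^{\kappa\zeta}\mathcal Fr_0$ by $O_\kappa(\sigma^{-1})\|r_0\|_\sigma$ in $L^2$. Therefore

$$\lambda_{k_0}\longrightarrow\frac{\int a\,e^{2\kappa a}\pi_\alpha\,d\xi}{\int e^{2\kappa a}\pi_\alpha\,d\xi}\qquad(\nu\to\infty).$$

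Since $\pi_\alpha$ is positive everywhere, this ratio tends to $\mu$ as $\kappa\to\infty$.

**2. The learner cannot undo this:** By (17), $\lambda_{k_0}-O(1/\nu)\le\lambda_j\le\mu$ for $k_0\le j\le k$. Sum (16), and note that $\log\|r_0\|_\sigma=O(\log\nu)$. Letting first $\nu$ and then $\kappa$ tend to infinity gives $\lambda_k\to\mu$ and $\nu^{-1}\log\|r_k\|_\sigma\to\mu\ell^{-m}$.

Because $a\le|b|\sigma^2|s|^{-2}$, Cauchy–Schwarz gives

$$\lambda_k\|r_k\|_\sigma\le|b|\sigma^2\|s^{-2}r_k\|_\sigma\le C\sigma^2\|e_k\|_\sigma.$$

Also $\|e_k\|_\sigma\le C\|r_k\|_\sigma$. Thus, for every $\ell>0$,

$$\nu^{-1}\log\|e_k\|_{\ell\nu}\longrightarrow\Lambda(\ell):=\mu\ell^{-m}. \tag{24}$$

**3. Removing the weight:** We have $\|e_k\|\le e^{\ell\nu T_0}\|e_k\|_{\ell\nu}$ and $\min_\ell[\ell T_0+\Lambda(\ell)]=\Gamma$. This proves the upper bound in (23).

For the lower bound, take an interval $I=[t_*-\delta,t_*+\delta]\subset(0,T_0)$, and choose $\ell$ with $-\Lambda'(\ell)=t_*$. For $0<\epsilon<\ell$,

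$$\|e_k\mathbf 1_{I^c}\|_{\ell\nu}\le e^{-\epsilon\nu(t_*+\delta)}\|e_k\|_{(\ell-\epsilon)\nu}+e^{\epsilon\nu(t_*-\delta)}\|e_k\|_{(\ell+\epsilon)\nu}.$$

By (24), each term on the right is $\exp\{\nu[\Lambda(\ell)-\epsilon\delta+O(\epsilon^2)+o(1)]\}$. For small fixed $\epsilon$, both are negligible compared with $\|e_k\|_{\ell\nu}$. So, for large $\nu$,

$$\|e_k\|\ge\tfrac12e^{\ell\nu(t_*-\delta)}\|e_k\|_{\ell\nu}.$$

Apply (24), and then let $\delta\downarrow0$ and $t_*\uparrow T_0$. This proves the lower bound. The argument used only $r_0$ and relations (4), (10) and (11) for the first $k$ rounds, which gives the stated uniformity. ∎

*Remark 4.* Neither proof uses the relation between $P$ and $Q$, only that $P$ is rational with $s^2P\to I$. Both theorems therefore cover P-type ILC on (1) with scalar gains, where the model is updated by $-\gamma_ke_k$. In that case the label filter is $P$, with $m=2$ and $b=1$.

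## V. CONSEQUENCES FOR CONSTRAINED TRAINING

### A. Exact Fits Cannot Persist Without a Time Input

The networks of [2] depend on $z$ alone. For such models, Theorem 1 shows that the labels cannot always be fitted.

**Corollary 1.** Consider the ESO (3) with $\Theta_k\to\infty$. Let Assumption 2 hold with models that do not depend on $t$. Then either some flight has $e_k\equiv0$, or (9) fails in infinitely many rounds.

*Proof.* Otherwise (9) holds from some round onward, starting from a wrong model. Letting $t\downarrow0$ in (9) shows that $h_k(z(0))$ is constant from then on, since $\Delta\hat f_k(0)=0$. Hence $|h_k(z)|\le C'+L_N|z|$, with $C'$ independent of $k$. Gronwall's inequality on successive intervals of length $T_s$ bounds all these flights uniformly. This contradicts Theorem 1. ∎

The corollary holds for every budget $L_N$, even when the true disturbance belongs to the model class.

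### B. Amplification Before the Constraint Acts

Consider the continuous-time form of the training problem in [2]:

$$h_{k+1}\in\arg\min_{\operatorname{Lip}(h)\le L_N}\int_0^T|h(z_k(t))-y_k(t)|^2dt. \tag{25}$$

The minimum is over all Lipschitz maps of $z$. This is the large-network limit, since ReLU networks with weights of spectral norm at most one are dense in the 1-Lipschitz maps, uniformly on compact sets [17]. Among the minimizers, the learner takes any one with the least Lipschitz constant. Exact fit is not assumed.

**Theorem 3 (Amplification of a Small Bias).** Use the ESO (3), $\gamma_k=1$ and the learner (25). Let $f=f(x)$ be $L$-Lipschitz with $L<L_N$. Let the reference be non-returning, in the sense that

$$|x^\star(t)-x^\star(t')|\ge v|t-t'|\quad\text{on }[0,T]$$

for some $v>0$. Start from $h_0=f-\varepsilon c$, where $c$ is a fixed unit vector, so that $\|e_0\|_\infty=O(\varepsilon)$.

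Then there are $c_1,c_2>0$, independent of $\varepsilon$, such that for all small $\varepsilon>0$ some flight $k\le c_2\log^4(1/\varepsilon)$ has

$$\|e_k\|_\infty\ge\frac{c_1}{\log^4(1/\varepsilon)}.$$

Every retraining before that flight has zero loss and returns a model with Lipschitz constant strictly below $L_N$.

*Proof.* Constants here may also depend on $v$. Put $E_k=\sum_{j\le k}\|e_j\|_\infty$ and $E_{-1}=0$.

**1. Small errors give exact fits:** We claim that there are $c_0,C_2>0$ with the following property for small $\varepsilon$. If $E_k\le c_0$, then rounds $0,\dots,k$ are exact and $\operatorname{Lip}(h_{k+1})\le L+C_2E_k<L_N$.

Assume the claim for $k-1$. The filters $QP^{-1}$ and $sQP^{-1}$ are proper. So $\Delta\hat f_j=-QP^{-1}e_j$ and its derivative are bounded by $C\|e_j\|_\infty$. The supremum form of (11) then gives $\|r_k\|_\infty\le\varepsilon+CE_k$.

Since $\dot x_k-\dot x^\star=(sPr_k,s^2Pr_k)$, small $\varepsilon$ and $c_0$ ensure that

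$$|x_k(t)-x_k(t')|\ge\tfrac v2|t-t'|.$$

Thus $x_k(t)\mapsto\Delta\hat f_k(t)$ is well defined and has Lipschitz constant at most $C_2\|e_k\|_\infty$, with $C_2=2C/v$. By Kirszbraun's theorem [18], it extends to a map $\varphi$ on $\mathbb R^{2n}$ with the same constant.

The model $h_k+\varphi$ fits the labels and has Lipschitz constant at most $L+C_2E_k$. Choose $c_0<(L_N-L)/C_2$. Then this model is feasible, every minimizer of (25) is exact, and the tie-breaking rule proves the claim.

**2. The errors cannot stay small:** Let $K=\lceil(2\Gamma^{-1}\log(1/\varepsilon))^4\rceil$, with $\Gamma$ from (23) at $t_0=0$. Suppose that $E_K\le c_0$. Then the first $K$ fits are exact. Since $r_0\equiv\varepsilon c$, the uniform form of Theorem 2 gives $\|e_K\|=\varepsilon^{-1+o(1)}$, which is a contradiction.

So the first index $k^*$ with $E_{k^*}>c_0$ is at most $K$. All earlier rounds are exact, and some $k\le k^*$ has $\|e_k\|_\infty\ge c_0/(K+1)$. ∎

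### C. Relabeling Without the Network

A stable alternative leaves the online controller unchanged. After flight $k$, replay the logged $(q_k,u_k)$ through (3) with $h=0$ and bandwidth $\omega_k$. This is the labeling that [2] uses for its first training stage. Its output is $Q_kf(x_k,\cdot)$, where $Q_k=\omega_k^3/(s+\omega_k)^3$.

**Proposition 1.** Let Assumptions 1 and 2 hold, and suppose that

$$h_{k+1}(z_k,\cdot)=Q_kf(x_k,\cdot)+n_k,$$

where $n_k$ collects labeling and fitting errors. Put $f^\star(t)=f(x^\star(t),t)$. Then, with $C$ independent of the bandwidths $\omega_j$,

$$\|e_{state,k}\|_\infty\le C\Big[2^{-k}\|r_0\|+\sum_{j<k}2^{j-k}\big(\|(1-Q_j)f^\star\|+\|n_j\|\big)\Big]. \tag{26}$$

The errors are bounded if $\|n_k\|$ is bounded. They tend to zero if $\omega_k\to\infty$ and $\|n_k\|\to0$.

*Proof.* We use the weighted-norm contraction argument of [6]. Along flight $k$, the function $f-h_{k+1}$ equals $(1-Q_k)f(x_k,\cdot)-n_k$. The weighted gain of $1-Q_k$ is at most 2, and $\|x_k-x^\star\|_{\sigma,T}\le C\sigma^{-1}\|r_k\|_{\sigma,T}$. With (13), this gives

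$$\|r_{k+1}\|_{\sigma,T}\le\|(1-Q_k)f^\star\|+\|n_k\|+\frac C\sigma\big(\|r_k\|_{\sigma,T}+\|r_{k+1}\|_{\sigma,T}\big).$$

Fix $\sigma\ge\max(\sigma_0,3C)$ and iterate. The map from $r$ to $e_{state}$ is strictly proper, so it is bounded from $L^2$ to $L^\infty$ on $[0,T]$. This proves (26). Finally, $Q_k$ is an approximate identity as $\omega_k\to\infty$. ∎

*Remark 5.* **Design guideline:** Lowering $L_N$ or retuning $k_p$ and $k_d$ leaves $\Gamma$ unchanged, and raising $\omega_o$ increases it. A learner that fits its labels closely should therefore use TDR for a limited number of rounds, or obtain its labels without the network. In the second case, a large replay bandwidth amplifies sensor noise, and the constant in (26) can grow exponentially with $T$.

## VI. CONCLUSION

For a repeated noise-free task, exact and uniformly Lipschitz retraining on the total ESO estimate diverges from every wrong initial model. When the error has a power-law onset, no such learner can change even the leading constant of its $\exp(\Gamma k^{1/4})$ growth. Under the conditions of Theorem 3, constrained least squares shows the same amplification while its training loss is zero and its constraint is inactive.

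These results are compatible with the benefit of a single retraining reported in [2]. They do not give the exact rate for errors without a power-law onset, or the size of the error after the constraint becomes active. They also do not cover sampled data or small networks, whose smoothing may suppress the growing frequencies.

## REFERENCES

[1] G. Shi et al., "Neural Lander: Stable drone landing control using learned dynamics," *Proc. ICRA*, 2019.

[2] F. Zhang, R. Suganda, J. Chen, W. Liu, H. Fu, B. Hu, and Q. Lin, "Neural-ESO: A dual-pathway architecture for provably robust learning-based control," *IEEE Robot. Autom. Lett.*, 2026, arXiv:2607.06535.

[3] J. Han, "From PID to active disturbance rejection control," *IEEE Trans. Ind. Electron.*, vol. 56, 2009.

[4] Z. Gao, "Scaling and bandwidth-parameterization based controller tuning," *Proc. American Control Conf.*, 2003.

[5] M. Kawato, K. Furukawa, and R. Suzuki, "A hierarchical neural-network model for control and learning of voluntary movement," *Biol. Cybern.*, vol. 57, 1987.

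[6] S. Arimoto, S. Kawamura, and F. Miyazaki, "Bettering operation of robots by learning," *J. Robotic Systems*, vol. 1, 1984.

[7] D. Wang, "On D-type and P-type ILC designs and anticipatory approach," *Int. J. Control*, vol. 73, 2000.

[8] R. W. Longman, "Iterative learning control and repetitive control for engineering practice," *Int. J. Control*, vol. 73, 2000.

[9] W. J. R. Velthuis, T. J. A. de Vries, P. Schaak, and E. W. Gaal, "Stability analysis of learning feed-forward control," *Automatica*, vol. 36, 2000.

[10] "Extended learning self-tuning regulator: Learning what repeats and robust to changes," arXiv:2612.15412, 2026.

[11] S. Bermudo, A. Montes-Rodríguez, and S. Shkarin, "Orbits of operators commuting with the Volterra operator," *J. Math. Pures Appl.*, vol. 89, 2008.

[12] S. Shkarin, "On orbits of truncated convolution operators," arXiv:1008.3484, 2010.

[13] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," *Proc. ICML*, 2020.

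[14] S. Agmon and L. Nirenberg, "Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space," *Comm. Pure Appl. Math.*, vol. 20, 1967.

[15] T. H. Wolff, "A property of measures in $\mathbb R^N$ and an application to unique continuation," *Geom. Funct. Anal.*, vol. 2, 1992.

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[17] A. Goujon, "Universality of certifiably 1-Lipschitz ReLU networks," arXiv:2611.37762, 2026.

[18] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.
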